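# Beyond Root-n: Optimal Principal Component Analysis for Weakly Separable Gaussian Spatial Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for spatially indexed functional data usually begins by estimating eigenfunctions shared by all locations. Under strong spatial dependence, the standard estimator converges at rate $n^{-1/2}$ in the number $n$ of replicates. We study the best possible accuracy for weakly separable Gaussian fields with unknown, unstructured spatial covariances. For a fixed model and a simple positive marginal eigenvalue, we construct an efficient estimator. Its error is $o_p(n^{-1/2})$ exactly when the law of the corresponding score field is singular to that of every other score field. For a fixed number of components with nonsingular covariances on $p\le cn$ sites, the minimax squared error is of order $\min\{1,(nJ)^{-1}+p^2(nJ)^{-2}\}$. Here $J$ bounds the pairwise divergences of the score fields from below, and no condition number enters. For finitely many Matérn components on a $d$-dimensional torus that differ in smoothness or high-frequency amplitude, $p\ge n$ grid sites give error $n^{-1-\gamma/d}$, where $\gamma\ge0$ is a smoothness gap. This rate is optimal when an unknown triangular spatial filter is allowed. The rates persist under an unknown change-point in the mean.

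## 1. Introduction

### 1.1. Motivation and Background

Suppose that in year $i=1,\dots,n$ a curve is recorded at each site $s$, with

$$X_i(s;t)=\mu_i(s;t)+\sum_{r\ge1}\xi_{ir}(s)\psi_r(t).\tag{1}$$

The model is *weakly separable* if the $\psi_r$ are orthonormal and the score fields $\xi_{i1},\xi_{i2},\dots$ are mutually uncorrelated (Liang et al., 2023; see also Zapata, Oh and Petersen, 2022). Each score field may have its own spatial covariance.

Song, Liang and Zou (2025) build change-point detection and support recovery on (1). Both procedures start from functional principal component analysis (FPCA) of the covariance averaged over sites. They obtain the rate $n^{-1/2}$ for $\psi_r$, and note that it improves to $(np)^{-1/2}$ when dependence among the $p$ sites is negligible. They attribute this gain to weak separability.

Sites in a bounded region are strongly dependent, however, and then averaging does not improve the rate. This raises a basic question about the model. How much do additional sites reveal about the common eigenfunctions when their dependence is strong and unknown?

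### 1.2. Challenges and Connections to Existing Works

Theory for spatial FPCA has concentrated on averaging and smoothing. For a single realization, Hörmann and Kokoszka (2013) show that sample eigenfunctions can be inconsistent under infill sampling, and Zhang and Li (2022) discuss the limited benefit of infill. Recent upper bounds for densely observed curves are likewise governed by an effective number of spatial replicates (arXiv:2612.41558). Yan and Yao (2026) give minimax results for independent curves. These works do not identify the information bound in (1).

The first challenge is that the optimal spatial weights depend on inverses of unknown, badly conditioned covariances. The relevant information is classical for one site (Anderson, 1963) and for independent groups (Flury, 1986). Yeredor (2010) gives the analogous bound for separating Gaussian sources with known covariances. Here the number of nuisance parameters can be of order $n^2$, or infinite.

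The second challenge is that no single transformation whitens all the score fields. One does under strong separability. In that model, McCormack and Hoff (2023) show that partial-trace averaging is inefficient. Franks et al. (2021) obtain nearly optimal rates without condition numbers, and show that the benefit of a growing nuisance dimension eventually saturates. Their upper bounds rely on proportional spatial covariances, which is the restriction that weak separability removes.

### 1.3. Our Contributions

All results concern Gaussian fields whose curves are observed in full.

- **An information bound.** For a fixed model, with possibly infinitely many sites and components, we find and attain the efficient limit law of any eigenfunction whose marginal eigenvalue is simple and positive. The root-$n$ rate can be improved exactly when its score field is singular to all the others.
- **Finite-sample optimality.** For a fixed number of components with nonsingular covariances on $p\le cn$ sites, a tuning-free estimator attains the minimax rate. Uniform consistency holds exactly when $nJ/p\to\infty$. If $p/n\to0$ and $nJ/p^2\to\infty$, not knowing the spatial covariances costs nothing to first order.
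- **Dense networks.** With finitely many components and an unknown triangular spatial filter, only $O(n)$ sites help in the worst case. For Matérn examples this gives matching rates of $n^{-1}$ or faster. For infinite expansions we obtain the rate $n^{-1}$ under a gap condition.

Our estimators minimize a commutator weighted by an estimated inverse covariance. Unweighted commutators are used for joint block-diagonalization by Maehara and Murota (2011). The weighting turns the criterion into Fisher information and removes the condition numbers. We do not obtain sharp finite-sample rates for arbitrary infinite expansions, and we report no numerical study.

### 1.4. Organization

Section 2 introduces the model and the criterion. Section 3 treats a fixed model, and Section 4 treats growing networks. Section 5 covers infinite expansions and change-points. The proofs are in the Appendix.

### 1.5. Notations

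We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $[A,B]=AB-BA$. Adjoints are written as transposes, and $A+\eta$ means $A+\eta I$. For a positive invertible operator $S$, let

$$\langle Y,Y'\rangle_S=\operatorname{tr}(Y^{\rm T}S^{-1}Y'S^{-1}),\qquad \|Y\|_S^2=\langle Y,Y\rangle_S .$$

For unit vectors, $\sin\angle(u,v)=\|uu^{\rm T}-vv^{\rm T}\|_2/\sqrt2$. The constants $c,C>0$ may change from line to line. We set $1/\infty=0$ and $1/0=\infty$.

## 2. The basic spatiotemporal model and commutator approach

### 2.1. Weakly separable covariance structure

Let $\mathbb T=L^2(\mathcal T)$. Let $\mathbb S$ be $\mathbb R^p$ for a finite network, or $L^2(\mathcal S)$ for fully observed fields.

**Assumption 2.1.** The fields $\varepsilon_i=\sum_r\xi_{ir}\otimes\psi_r$ are i.i.d. centered Gaussian elements of $\mathbb S\otimes\mathbb T$, where $\{\psi_r\}$ is an orthonormal basis of $\mathbb T$. The scores $\xi_{ir}$ are uncorrelated across $r$, with covariance operators $\Sigma_r$. The marginal eigenvalues $\lambda_r=\operatorname{tr}\Sigma_r$ are summable.

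We observe $\varepsilon_1,\dots,\varepsilon_n$ until Section 5.2, where the means are restored. An operator $M$ on $\mathbb T$ is identified with $I\otimes M$, and $M_{ab}=\langle\psi_a,M\psi_b\rangle$. In these coordinates the covariance of $\varepsilon_i$ is $\mathcal C=\operatorname{diag}(\Sigma_1,\Sigma_2,\dots)$.

*Marginal FPCA* takes the eigenfunctions $\tilde\psi_r$ of the kernel $n^{-1}\sum_i\langle\varepsilon_i(\cdot;t),\varepsilon_i(\cdot;t')\rangle$. Suppose that $\lambda_r$ is simple and positive. By the expansion of Dauxois, Pousse and Romain (1982), $\sqrt n(\tilde\psi_r-\psi_r)$ has a Gaussian limit with total variance

$$\sum_{q\ne r}\frac{\operatorname{tr}(\Sigma_r\Sigma_q)}{(\lambda_r-\lambda_q)^2}.\tag{2}$$

This is positive unless $\Sigma_r\Sigma_q=0$ for all $q\ne r$.

### 2.2. Rotation information

**Definition 1.** For $\eta>0$, let

$$J^\eta_{ab}=\big\|(\Sigma_a+\eta)^{-1/2}(\Sigma_a-\Sigma_b)(\Sigma_b+\eta)^{-1/2}\big\|_2^2,\qquad J_{ab}=\lim_{\eta\downarrow0}J^\eta_{ab}\in[0,\infty].$$

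For nonsingular $p\times p$ matrices,

$$J_{ab}=\operatorname{tr}(\Sigma_a\Sigma_b^{-1}+\Sigma_b\Sigma_a^{-1})-2p.$$

This is the Fisher information for a rotation of the pair $(\psi_a,\psi_b)$. By Lemma A.1, $J_{ab}=\infty$ exactly when $N(0,\Sigma_a)$ and $N(0,\Sigma_b)$ are mutually singular.

The $(a,b)$ block of $[\mathcal C,M]$ is $M_{ab}(\Sigma_a-\Sigma_b)$. Therefore

$$\big\|[\mathcal C,M]\big\|^2_{\mathcal C+\eta}=\sum_{a,b}J^\eta_{ab}M_{ab}^2.\tag{3}$$

The left side can be estimated without knowing the basis. The right side vanishes at $M=\psi_r\psi_r^{\rm T}$ and charges each rotation according to its information.

Intuitively, $\langle\xi_{ir},W\xi_{iq}\rangle$ has mean zero for $q\ne r$ and every spatial weight $W$. Marginal FPCA uses $W=I$, so a few large-scale spatial patterns dominate it. Criterion (3) uses $W\approx\Sigma_q^{-1}-\Sigma_r^{-1}$, which also draws on small differences between neighboring sites.

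## 3. Efficient spatial FPCA for a fixed model

**Algorithm 1 (one-step correction).**

1. Compute the marginal eigenfunction $\tilde\psi=\tilde\psi_r$ and $\widehat{\mathcal C}=n^{-1}\sum_i\varepsilon_i\varepsilon_i^{\rm T}$.
2. Solve the linear least-squares problem
$$\hat h=\arg\min_{h\perp\tilde\psi}\big\|[\widehat{\mathcal C},\ \tilde\psi\tilde\psi^{\rm T}+h\tilde\psi^{\rm T}+\tilde\psi h^{\rm T}]\big\|_{\widehat{\mathcal C}+\eta}.$$
3. Return $\hat\psi_r=(\tilde\psi+\hat h)/\|\tilde\psi+\hat h\|$.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, and that $\lambda_r$ is positive and differs from all other $\lambda_q$. Then $V_r=\sum_{q\ne r}J_{rq}^{-1}$ is finite, and the following hold.*

*(a) If $\eta\to0$ and $n\eta^6\to\infty$, then, with the sign of $\hat\psi_r$ aligned,*

$$\sqrt n(\hat\psi_r-\psi_r)\ \xrightarrow{d}\ \sum_{q\ne r}J_{rq}^{-1/2}Z_q\psi_q\quad\text{in }\mathbb T,$$

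*where the $Z_q$ are independent standard normal variables.*

*(b) Let $\mathbb E_U$ refer to the model with the same $\Sigma_q$ and basis $\{U\psi_q\}$, where $U$ is orthogonal. Even if all the $\Sigma_q$ are known,*

$$\liminf_{n\to\infty}\ \inf_{\check\psi}\ \sup_{\|U-I\|\le n^{-1/4}}n\,\mathbb E_U\sin^2\angle(\check\psi,U\psi_r)\ \ge\ V_r.$$

Algorithm 1 is equivariant, so its error has the same law for every $U$. Part (a) is thus uniform over the neighborhoods in (b). Together with Lemma A.1, this gives the following dichotomy.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, Algorithm 1 has error $o_p(n^{-1/2})$ if $N(0,\Sigma_r)$ is singular to every $N(0,\Sigma_q)$, $q\ne r$. Otherwise every estimator has local minimax mean squared error of order at least $n^{-1}$.*

**Remark 1.** Singularity is common in spatial statistics. It already holds for Matérn fields with different smoothness or high-frequency amplitude (Stein, 1999). Comparison with (2) shows that marginal FPCA then has a suboptimal rate.

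## 4. Optimal FPCA on growing networks based on sample splitting

### 4.1. Construction of the estimator

**Assumption 4.1.** We have $\mathbb S=\mathbb R^p$. The matrices $\Sigma_1,\dots,\Sigma_R$ are nonsingular, where $R\ge2$, and $\Sigma_q=0$ for $q>R$.

In Theorems 4.1–4.4, constants depend only on $R$. When $np\ge R$, the observed curves almost surely span the same space as $\psi_1,\dots,\psi_R$, and we work in that space. Let $J_*=\min_{r<q\le R}J_{rq}$.

**Algorithm 2 (commutator FPCA).**

1. Split the sample into groups of sizes $n_0=\lceil\sqrt{np}\rceil$ and $n_1=n_2=\lfloor(n-n_0)/2\rfloor$. Let $\widehat{\mathcal C}_0,\widehat{\mathcal C}_1,\widehat{\mathcal C}_2$ be their second-moment matrices.
2. For symmetric $R\times R$ matrices $M$, form
$$\widehat Q(M)=\big\langle[\widehat{\mathcal C}_1,M],[\widehat{\mathcal C}_2,M]\big\rangle_{\widehat{\mathcal C}_0}.$$
3. Return an orthonormal basis $\hat\psi_1,\dots,\hat\psi_R$ that minimizes $\sum_r\widehat Q(\hat\psi_r\hat\psi_r^{\rm T})$.

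The product of independent halves removes the bias of a squared norm, as in Chen and Qin (2010). Step 3 minimizes a quartic polynomial in $R^2$ variables, whatever the values of $n$ and $p$.

The output is an unlabeled system. We use the losses

$$e_r=\min_s\sin\angle(\hat\psi_s,\psi_r),\qquad \ell=\min_\pi\max_r\sin\angle(\hat\psi_{\pi(r)},\psi_r),$$

where $\pi$ ranges over permutations. The loss $\ell$ is a metric on unlabeled systems, and $\ell\ge e_r$.

### 4.2. Theoretical property

**Theorem 4.1.** *There is a constant $C_R$ with the following property. Suppose that Assumptions 2.1 and 4.1 hold, with $J_*>0$ and $n\ge C_Rp$, and let $C_R/n\le\delta<1$. With probability at least $1-\delta$, the output of Algorithm 2 can be labeled so that*

$$\sum_{r\ne q}J_{rq}\langle\hat\psi_r,\psi_q\rangle^2\le\frac{C_R}{\delta^2}\Big(\frac1n+\frac{p^2}{n^2J_*}\Big).\tag{4}$$

No gap between marginal eigenvalues is needed. When $J_*\gtrsim p^2/n$, every eigenfunction is estimated at its own information rate $e_r^2=O_p(V_r/n)$. These rates may differ by many orders of magnitude. Under slightly stronger conditions the constant is optimal too.

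**Theorem 4.2.** *Consider a sequence of models satisfying Assumptions 2.1 and 4.1, with $R$ fixed, $p/n\to0$ and $p^2/(nJ_*)\to0$. After labels and signs are aligned,*

$$\Big(\sqrt{nJ_{rq}}\,\langle\hat\psi_r,\psi_q\rangle\Big)_{r<q}\ \xrightarrow{d}\ N(0,I).$$

The second term in (4) cannot be removed. For $J>0$, let $\mathcal P(J)$ contain all models satisfying Assumptions 2.1 and 4.1 with $J_*\ge J$. Put

$$\epsilon^2=\min\Big\{1,\ \frac1{nJ}+\frac{p^2}{n^2J^2}\Big\}.$$

**Theorem 4.3.** *Let $n\ge C_Rp$ and $C_R/n\le\delta<1$. Algorithm 2 satisfies*

$$\sup_{\mathcal P(J)}\Pr(\ell>C\epsilon/\delta)\le\delta.$$

*Every estimator satisfies*

$$\sup_{\mathcal P(J)}\Pr(\ell\ge c\epsilon)\ge1/4.$$

Uniform consistency therefore begins at $J\asymp p/n$, and the rate for known covariances is reached at $J\asymp p^2/n$. A rate of similar shape occurs for singular vectors of a wide noisy matrix (Cai and Zhang, 2018).

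### 4.3. Dense networks

Now let $p$ be arbitrary. Write $J_{rq}(k)$, $J_*(k)$ and $V_r(k)$ for the quantities computed on the first $k$ sites. Apply Algorithm 2 to the first $k=\min\{p,\lfloor n/C_R\rfloor\}$ sites. By (4),

$$e_r^2=O_p\Big[\frac{V_r(k)}n\Big\{1+\frac{k^2}{nJ_*(k)}\Big\}\Big].\tag{5}$$

To see whether the other sites could help, fix any nonsingular $\Sigma_1^0,\dots,\Sigma_R^0$. Their *orbit* consists of the models with an arbitrary basis and covariances $L\Sigma_r^0L^{\rm T}$, where $L$ is invertible and lower triangular. Every $J_{rq}(k)$ is constant on the orbit, so (5) holds uniformly there.

**Theorem 4.4.** *For every orbit, every $r\le R$ and every estimator, some model in the orbit satisfies*

$$\Pr\Big[e_r^2\ge c\min\Big\{1,\frac{V_r(p\wedge Rn)}n\Big\}\Big]\ge\frac14 .$$

This extends the saturation found by Franks et al. (2021) to each weakly separable orbit. It also shows that $n\gtrsim p$ is needed in Theorem 4.3. If $p>Rn$, take covariances that agree on the first $Rn$ sites and differ greatly on the next. Then no estimator is uniformly consistent on $\mathcal P(J)$, however large $J$ is.

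For an example, take stationary Matérn fields on $\mathbb R^d/\mathbb Z^d$ with spectral masses

$$f_r(\omega)=b_r(\kappa_r^2+|\omega|^2)^{-\nu_r-d/2},\qquad\omega\in\mathbb Z^d,\quad b_r,\kappa_r,\nu_r>0.\tag{6}$$

Order the sites so that, for each $j$, the first $2^{jd}$ form the regular grid of mesh $2^{-j}$.

**Corollary 4.1.** *Fix $R$ components of the form (6) with distinct pairs $(\nu_r,b_r)$, and let $\gamma_r=\min_{q\ne r}|\nu_r-\nu_q|$. As $n\wedge p\to\infty$, the estimator in (5) satisfies*

$$e_r=O_p\big\{n^{-1/2}(n\wedge p)^{-1/2-\gamma_r/d}\big\}.$$

*This rate is minimax over the orbit of the model.*

**Remark 2.** The Matérn components simulated by Song, Liang and Zou (2025) have smoothness $1$ for the first field and $1/2$ for the others. With those values, $d=2$ and $p\ge n$, Corollary 4.1 gives $e_1=O_p(n^{-5/4})$. The estimator uses neither stationarity nor the Matérn form. The lower bound need not hold in smaller models where such structure is known.

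## 5. Infinite expansions and the change-point model

### 5.1. Whitened marginal FPCA

Drop Assumption 4.1 and restrict the data to the first $k$ sites. Suppose that $\bar\Sigma=\sum_q\Sigma_q$ is nonsingular there, and define

$$\vartheta_q(k)=\operatorname{tr}(\bar\Sigma^{-1}\Sigma_q)/k.$$

Estimate $\bar\Sigma$ by averaging $\int\varepsilon_i(t)\varepsilon_i(t)^{\rm T}dt$ over half of the sample, and let $W$ be the inverse of this estimate. Average the kernel $k^{-1}\varepsilon_i(t)^{\rm T}W\varepsilon_i(t')$ over the other half. Let $\hat\psi_r$ be its eigenfunction with the same rank as $\vartheta_r(k)$.

**Theorem 5.1.** *Suppose that Assumption 2.1 holds, and let $0<g<1$.*

*(a) Assume that $|\vartheta_r(k)-\vartheta_q(k)|\ge g$ for all $q\ne r$, and that $k\le cg^2n$. With probability at least $1-\delta-2e^{-cg^2n}$,*

$$\sin^2\angle(\hat\psi_r,\psi_r)\le\frac{C}{\delta g^2nk}.$$

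*Here $c$ and $C$ are universal.*

*(b) Fix $g$, and consider the models on $p$ sites with $\vartheta_1(k)\ge\vartheta_q(k)+g$ for all $q\ge2$ and $k\le p$. The minimax rate in probability for $\sin^2\angle(\hat\psi_1,\psi_1)$ is $\{n(n\wedge p)\}^{-1}$.*

Part (a) covers infinitely many components (6) with a common $\nu$, provided that the $\kappa_q$ lie in a compact subset of $(0,\infty)$, the $b_q$ are summable, and $b_r$ differs from the other $b_q$. For $p\ge n$ it gives error $O_p(n^{-1})$; see Appendix B.6.

### 5.2. Spatial FPCA under the change-point model

Return to (1), with $\mu_i=\mu_0^*$ for $i\le\tau^*$ and $\mu_i=\mu_1^*$ afterwards. The two means and $\tau^*$ are arbitrary and unknown.

Divide the differences $(X_{2i}-X_{2i-1})/\sqrt2$ into three groups of size $\lfloor n/6\rfloor$. Apply an estimator to each group, giving it an arbitrary value if it is undefined. Return either member of the closest pair of estimates. This is a standard metric median (see Hsu and Sabato, 2016).

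**Corollary 5.1.** *Suppose that an estimator based on $\lfloor n/6\rfloor$ centered replicates has error at most $x$ in some metric, with probability at least $1-\delta$. In the change-point model, the rule above has error at most $3x$ with probability at least $1-2\delta$.*

We can use the metric $\ell$, or the sine metric for one labeled eigenfunction. When $\ell=o_p(1)$, the three systems can first be matched to their $\ell$-median, and the rule can then be applied to each eigenfunction. The rates in Corollaries 3.1 and 4.1 and Theorems 4.3 and 5.1 therefore persist. We do not claim the efficient constants after this reduction.

## Appendix A: Main Lemmas

**Lemma A.1.**

*(a) $J_{ab}$ is twice the sum of the two Kullback–Leibler divergences between $N(0,\Sigma_a)$ and $N(0,\Sigma_b)$. It cannot increase under spatial projection. The laws are equivalent if $J_{ab}<\infty$ and singular otherwise.*

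*(b) For nonsingular matrices,*

$$\|\Sigma_a^{1/2}\Sigma_b^{-1/2}\|^2\le2+J_{ab},\qquad J_{ac}\le4(J_{ab}+J_{bc}+J_{ab}J_{bc}).$$

In the setting of Algorithm 2, write $\widehat{\mathcal C}_j=\mathcal C^{1/2}(I+E_j)\mathcal C^{1/2}$ and $G=I+E_0$. For symmetric $M$, put

$$\Pi=\mathcal C^{1/2}M\mathcal C^{-1/2},\qquad D(M)=\Pi-\Pi^{\rm T},\qquad N_j(M)=E_j\Pi-\Pi^{\rm T}E_j.$$

Direct substitution gives

$$\widehat Q(M)=\langle D(M)+N_1(M),D(M)+N_2(M)\rangle_G.\tag{7}$$

Define $|M|_J=\|D(M)\|_2$, so that $|M|_J^2=\sum_{a,b}J_{ab}M_{ab}^2$.

**Lemma A.2.** *Let $n_1=n_2\ge n/4$, and condition on $G$ with $\|G-I\|\le1/2$. There is a variable $\Theta$ with $\mathbb E(\Theta^2\mid G)\le C$, where $C$ depends only on $R$, such that for all symmetric $M,M'$ and $\{i,j\}=\{1,2\}$,*

$$|\langle D(M),N_i(M')\rangle_G|\le\frac{\Theta}{\sqrt n}\,|M|_J\,(\|M'\|_2+|M'|_J),$$

$$|\langle N_j(M),N_i(M')\rangle_G|\le\frac{\Theta\sqrt p}{n}\,(\sqrt p\|M\|_2+|M|_J)\,(\|M'\|_2+|M'|_J).$$

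**Lemma A.3.** *Under Assumptions 2.1 and 4.1, put a prior on $(\Sigma_1,\dots,\Sigma_R)$ that gives mass at least $7/8$ to a set $\mathcal A$. Let $\mathbb P_\theta$ be the marginal law of the data when $(\psi_r,\psi_q)$ is rotated by $\theta\in[0,\pi/4]$.*

*(a) If $\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le1/4$, then every estimator returning a finite orthonormal system has $\Pr\{e_r\ge\sin(\theta/2)\}\ge1/4$ in some model with covariances in $\mathcal A$.*

*(b) For a point-mass prior, $\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le\theta\sqrt{nJ_{rq}}/2$.*

The last lemma follows from standard bounds on extreme singular values (Davidson and Szarek, 2001; Chen and Dongarra, 2005).

**Lemma A.4.** *Let $Z$ be an $m\times p$ standard Gaussian matrix with $m\ge Cp$, and let $\Omega=Z^{\rm T}Z/m$. Then*

$$\Pr(\|\Omega-I\|>1/2)\le2e^{-cm},\qquad\mathbb E\|\Omega-I\|^6\le C(p/m)^3,\qquad\mathbb E\|\Omega^{-1}\|^6\le C.$$

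## Appendix B: Technical Details

### B.1. Proof of Theorem 3.1

Constants here may depend on the model, but not on $n$ or $\eta\le1$. Write $\psi=\psi_r$. Each $\Sigma_q$ with $q\ne r$ differs from $\Sigma_r$, and $\Sigma_q\to0$. Hence

$$\inf_{q\ne r}\|\Sigma_r-\Sigma_q\|_2\ge c.\tag{8}$$

*The influence function.* Define $\phi_i^\eta=\sum_{q\ne r}\phi_{iq}^\eta\psi_q$, where

$$\phi_{iq}^\eta=\frac{\langle\xi_{ir},(\Sigma_r+\eta)^{-1}(\Sigma_r-\Sigma_q)(\Sigma_q+\eta)^{-1}\xi_{iq}\rangle}{J^\eta_{rq}}.$$

Let $(\alpha_j,u_j)$ and $(\beta_l,v_l)$ be complete eigensystems of $\Sigma_r$ and $\Sigma_q$, and put $\Delta_{jl}=\langle u_j,(\Sigma_r-\Sigma_q)v_l\rangle$. With independent standard normal $z_j,z_l'$,

$$J^\eta_{rq}=\sum_{j,l}\frac{\Delta_{jl}^2}{(\alpha_j+\eta)(\beta_l+\eta)},\qquad J^\eta_{rq}\phi_{iq}^\eta=\sum_{j,l}\frac{\Delta_{jl}\sqrt{\alpha_j\beta_l}}{(\alpha_j+\eta)(\beta_l+\eta)}z_jz_l'.\tag{9}$$

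It follows from (8) and (9) that

$$\mathbb E(\phi_{iq}^\eta)^2\le\frac{\|\Sigma_q\|}{(\|\Sigma_q\|+\eta)J^\eta_{rq}}\le\frac{\|\Sigma_q\|(\|\Sigma_r\|+1)}{\|\Sigma_r-\Sigma_q\|_2^2}\le C\lambda_q.\tag{10}$$

If $J_{rq}=\infty$, the first bound shows that $\phi_{iq}^\eta\to0$ in $L^2$. If $J_{rq}<\infty$, dominated convergence in (9) gives an $L^2$ limit with variance $1/J_{rq}$. Different coordinates $q$ are uncorrelated.

Since (10) is summable, $V_r<\infty$ and $\phi_i^\eta$ converges in mean square in $\mathbb T$. The Hilbert-space central limit theorem now shows that $n^{-1/2}\sum_i\phi_i^\eta$ has the limit stated in (a).

*Linearization.* Let $\zeta=\|\widehat{\mathcal C}-\mathcal C\|_2+\|\tilde\psi-\psi\|=O_p(n^{-1/2})$. Define $h^*\perp\tilde\psi$ by $\tilde\psi+h^*=\psi/\langle\psi,\tilde\psi\rangle$. Then

$$\tilde\psi\tilde\psi^{\rm T}+h^*\tilde\psi^{\rm T}+\tilde\psi h^{*\rm T}=\psi\psi^{\rm T}+O(\zeta^2).$$

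Let $T$ be the planar rotation taking $\psi$ to $\tilde\psi$, so that $\|T-I\|\le\zeta$. Write $h=h^*+Tx$ with $x\perp\psi$, and set

$$y=[\widehat{\mathcal C}-\mathcal C,\psi\psi^{\rm T}],\qquad Lx=[\mathcal C,x\psi^{\rm T}+\psi x^{\rm T}].$$

The commutator in Algorithm 1 equals $\hat y+\hat Lx$, where $\|\hat y-y\|_2\le C\zeta^2$ and $\|\hat L-L\|\le C\zeta$.

Let $\mathcal WY=(\mathcal C+\eta)^{-1}Y(\mathcal C+\eta)^{-1}$, and define $\widehat{\mathcal W}$ in the same way from $\widehat{\mathcal C}$. For small $\zeta$, both operators lie between $cI$ and $\eta^{-2}I$. Also $\|\widehat{\mathcal W}-\mathcal W\|\le2\zeta\eta^{-3}$.

By (8), $\|Lx\|_2\ge c\|x\|$. So $L^{\rm T}\mathcal WL$ and $\hat L^{\rm T}\widehat{\mathcal W}\hat L$ are bounded below by $cI$, and they differ by at most $C\zeta\eta^{-3}$. The vectors $L^{\rm T}\mathcal Wy$ and $\hat L^{\rm T}\widehat{\mathcal W}\hat y$ differ by at most $C\zeta^2\eta^{-3}$.

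Let $\hat x$ be the solution in Algorithm 1, and let $x_0$ minimize $\|y+Lx\|_{\mathcal C+\eta}$. Subtracting the normal equations gives

$$\|\hat x-x_0\|\le C\zeta\eta^{-3}(\zeta+\|x_0\|).$$

The $(r,q)$ block of $y+Lx$ is $x_q(\Sigma_r-\Sigma_q)-\widehat{\mathcal C}_{rq}$. The $(q,r)$ block is minus its transpose, and all other blocks vanish. Minimizing separately in each $x_q$ gives $x_0=n^{-1}\sum_i\phi_i^\eta=O_p(n^{-1/2})$.

Thus $\hat x=x_0+o_p(n^{-1/2})$. Finally, $\hat\psi_r=\psi+\hat x+O_p(n^{-1})$, which proves (a).

*Lower bound.* Fix a finite set $F$ of indices $q\ne r$ with $J_{rq}<\infty$. By Lemma A.1, all $J_{ab}$ with $a,b\in F\cup\{r\}$ are finite. Let

$$U_\theta=\exp\Big\{\sum_{q\in F}\theta_q(\psi_q\psi_r^{\rm T}-\psi_r\psi_q^{\rm T})\Big\}.$$

Give the $\theta_q$ independent squared-cosine priors on $[-n^{-1/3},n^{-1/3}]$. Each prior has information $\pi^2n^{2/3}$. Components outside $F\cup\{r\}$ are independent of the rest and carry no information about $\theta$.

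First observe only $k$ spatial coordinates. The projected covariances have a common range. On that range, the information about $\theta_q$ in one replicate is

$$\sum_{a<b}J_{ab}(k)\,(U_\theta^{\rm T}\partial_qU_\theta)_{ab}^2\le J_{rq}+o(1),$$

uniformly in $k$ and $\theta$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by the reciprocal of the sum of the mean data information and the prior information. This gives $\{1-o(1)\}/(nJ_{rq})$ for $\theta_q$. Posterior means converge in $L^2$ as $k\to\infty$, so the bound also holds for the full data.

The $(r,q)$ entry of $U_\theta\psi\psi^{\rm T}U_\theta^{\rm T}$ is $\theta_q+O(n^{-2/3})$. The loss $\sin^2\angle$ is at least the sum of the squared errors in these entries. Summing over $F$, and then enlarging $F$, proves (b). ∎

### B.2. Proof of Theorem 4.1

Put $U_{ra}=\langle\hat\psi_r,\psi_a\rangle$. The matrix $(U_{ra}^2)$ is doubly stochastic, hence a convex combination of permutation matrices. We can therefore choose labels with $U_{rr}^2\ge1/R!$ for all $r$.

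Let $P_r=\psi_r\psi_r^{\rm T}$, $\hat P_r=\hat\psi_r\hat\psi_r^{\rm T}$ and $F_r=\hat P_r-P_r$. Note that $D(P_r)=0$. Set

$$\rho^2=\sum_r|F_r|_J^2=\sum_r|\hat P_r|_J^2,\qquad v^2=\sum_r\|F_r\|_2^2=2\sum_{r\ne q}U_{rq}^2 .$$

Since $|\hat P_r|_J^2\ge U_{rr}^2\sum_qJ_{rq}U_{rq}^2$, we have

$$\sum_{r\ne q}J_{rq}U_{rq}^2\le R!\,\rho^2,\qquad v\le C\min\{1,\rho/\sqrt{J_*}\}.\tag{11}$$

Suppose that $\|G-I\|\le1/2$. Then $\|D(M)\|_G^2\ge\frac49|M|_J^2$. Insert (7) into the inequality $\sum_r\widehat Q(\hat P_r)\le\sum_r\widehat Q(P_r)$. The terms that are quadratic in the noise differ by

$$\langle N_1(\hat P_r),N_2(F_r)\rangle_G+\langle N_1(F_r),N_2(P_r)\rangle_G.$$

Apply Lemma A.2, always with $M=F_r$. Since $p\le n$, this gives

$$\rho^2\le C\Theta(1+\rho)\Big(\frac{\rho}{\sqrt n}+\frac pn\,v\Big).\tag{12}$$

Take $t=(C/\delta)^{1/2}\ge1$. For large $C_R$, Lemmas A.2 and A.4 show that $\|G-I\|\le1/2$ and $\Theta\le t$ hold with probability at least $1-\delta$. Here we use $n_0\ge\sqrt{C_R}\,p$, $n_0\ge\sqrt n$ and $\delta\ge C_R/n$.

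The last inequality also makes $t/\sqrt n$ small, so the term $Ct\rho^2/\sqrt n$ in (12) can be moved to the left. As $v\le C$, we obtain $\rho^2\le Ct(1+\rho)$, and hence $1+\rho\le Ct$.

Substitute this bound and $v\le C\rho/\sqrt{J_*}$ into (12). The result is

$$\rho\le Ct^2\Big(\frac1{\sqrt n}+\frac p{n\sqrt{J_*}}\Big).$$

Together with (11), this proves (4). ∎

### B.3. Proof of Theorem 4.2

The assumptions give $nJ_*\to\infty$, $\|G-I\|=o_p(1)$ and $2n_1/n\to1$. By B.2, $\rho=O_p(n^{-1/2})$, and $U_{ab}=O_p\{(nJ_{ab})^{-1/2}\}$ for $a\ne b$. Choose signs so that $U_{aa}>0$. Lemma A.1(b) gives

$$J_{ac}\le4(1+2/J_*)J_{ab}J_{bc}=o(nJ_{ab}J_{bc})\qquad(a\ne b,\ b\ne c).\tag{13}$$

Fix $r<q$, and write $J=J_{rq}$. Define

$$A=P_r-P_q,\quad F=F_r-F_q,\quad K=\psi_r\psi_q^{\rm T}+\psi_q\psi_r^{\rm T},\quad\hat K=\hat\psi_r\hat\psi_q^{\rm T}+\hat\psi_q\hat\psi_r^{\rm T}.$$

Then $|F|_J=O_p(n^{-1/2})$ and $\|F\|_2+\|\hat K-K\|_2=o_p(1)$.

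We claim that $|\hat K-K|_J=o_p(\sqrt J)$. Since $U_{rr}U_{qq}\to1$ in probability, it suffices to show that $J_{ab}U_{ra}^2U_{qb}^2=o_p(J)$ for $(a,b)\ne(r,q)$. If $a=r$ or $b=q$, this follows directly from (13). Otherwise it follows from $J_{ab}=o(n^2J_{ar}JJ_{qb})$. That bound is two applications of (13) when $b\ne r$, and follows from $nJ\to\infty$ when $b=r$.

Let $\widehat B$ be the symmetric bilinear form of $\widehat Q$. Differentiating the criterion along a rotation of $(\hat\psi_r,\hat\psi_q)$ gives

$$\widehat B(A+F,\hat K)=0.$$

Put $\bar N=(N_1+N_2)/2$ and $s_n=\sqrt{J/n}$. By Lemma A.2, the four kinds of terms in this equation satisfy

$$\begin{aligned}
\langle D(F),D(\hat K)\rangle_G&=2JF_{rq}+o_p(s_n),\\
\langle D(\hat K),\bar N(A+F)\rangle_G&=\langle D(K),\bar N(A)\rangle_G+o_p(s_n),\\
\langle D(F),\bar N(\hat K)\rangle_G&=O_p\{(1+\sqrt J)/n\}=o_p(s_n),\\
\langle N_j(\hat K),N_i(A+F)\rangle_G&=O_p\{(p+\sqrt{pJ})/n\}=o_p(s_n).
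\end{aligned}$$

Here $F_{rq}=U_{rr}U_{rq}-U_{qr}U_{qq}$ is the $(r,q)$ entry of $F$. On the right of the second line we may replace $G$ by $I$. Indeed, $G^{-1}D(K)G^{-1}-D(K)$ has Hilbert–Schmidt norm $o_p(\sqrt J)$ and is independent of $E_1,E_2$.

Let $z_{ia}=\Sigma_a^{-1/2}\xi_{ia}$ and $D_{rq}=\Sigma_r^{-1/2}(\Sigma_r-\Sigma_q)\Sigma_q^{-1/2}$. The $(r,q)$ block of $N_j(A)$ is $-2(E_j)_{rq}$. Therefore

$$\langle D(K),\bar N(A)\rangle_I=-\frac4{2n_1}\sum_iz_{ir}^{\rm T}D_{rq}z_{iq},$$

where the sum runs over groups 1 and 2.

Orthogonality and (13) give

$$U_{rr}U_{qr}+U_{rq}U_{qq}=-\sum_{a\ne r,q}U_{ra}U_{qa}=o_p\{(nJ)^{-1/2}\}.$$

So $F_{rq}=2U_{rq}+o_p\{(nJ)^{-1/2}\}$, and

$$\sqrt{nJ}\,U_{rq}=\frac{\sqrt n}{2n_1}\sum_i\frac{z_{ir}^{\rm T}D_{rq}z_{iq}}{\sqrt J}+o_p(1).$$

The summands have mean zero, variance one and fourth moment at most $9$. They are uncorrelated for distinct pairs $r<q$. Lyapunov's theorem completes the proof. ∎

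### B.4. Proof of Theorem 4.3

The upper bound follows from (4) and $\ell\le1$.

For a first lower bound, take $\Sigma_a=x^aI$, where $x>1$ solves $p(x+x^{-1}-2)=J$. Lemma A.3 gives the squared rate $\min\{1,1/(nJ)\}$. This is of order $\epsilon^2$ if $p$ is bounded or $J\ge p^2/(50n)$. We may therefore assume that $p$ exceeds a large constant and that

$$m=\lfloor p^2/(50J)\rfloor\ge n.$$

*The prior.* Let $\Sigma_a=\Omega_a^{-1}$ for $a=1,2$, where $\Omega_1,\Omega_2$ are independent and distributed as in Lemma A.4. For $a\ge3$, let $\Sigma_a=x^aI$ with $x$ large.

Put $h=\lfloor p/2\rfloor$. An off-diagonal $h\times h$ block of $m(\Omega_1-\Omega_2)$ has the form $Z^{\rm T}Z'$, where $Z,Z'$ are independent $2m\times h$ standard Gaussian matrices. On the event $Z^{\rm T}Z\succeq mI$, its squared Hilbert–Schmidt norm is at least $m$ times a $\chi^2_{h^2}$ variable.

With prior probability at least $7/8$, we thus have $\|\Omega_a-I\|\le1/2$ for $a=1,2$, and

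$$J_{12}\ge\frac49\|\Omega_1-\Omega_2\|_2^2\ge\frac49\cdot\frac{h^2}{2m}\ge\frac{p^2}{50m}\ge J.$$

On this event the model belongs to $\mathcal P(J)$ once $x$ is large enough.

*Information in the mixture.* Let $Y_a$ be the $n\times p$ matrix of scores on $\psi_a$, and let $S_a=Y_a^{\rm T}Y_a$. Under $\mathbb P_0$, the matrices $Y_1,Y_2$ are independent, with densities proportional to $\det(mI+S_a)^{-(m+n)/2}$.

The law $\mathbb P_\theta$ is obtained by rotating $(Y_1,Y_2)$, so its Fisher information does not depend on $\theta$. The score at zero is

$$\dot l=\operatorname{tr}(Y_1^{\rm T}Y_2B_2)-\operatorname{tr}(Y_2^{\rm T}Y_1B_1),$$

where

$$B_a=(m+n)(mI+S_a)^{-1}-I=(nI-S_a)(mI+S_a)^{-1}.$$

The two identity matrices subtracted here cancel in $\dot l$.

The entries of $Y_a$ are centered and uncorrelated, with variance $m/(m-p-1)\le2$. Conditioning on one matrix at a time gives

$$\mathbb E\dot l^2\le8\,\mathbb E\|Y_1B_1\|_2^2\le8m^{-2}\,\mathbb E\operatorname{tr}\{S_1(S_1-nI)^2\}.$$

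Write $Y_1=Z''\Sigma_1^{1/2}$ with $Z''$ standard Gaussian. Then

$$\zeta:=\|S_1/n-I\|\le\|\Omega_1^{-1}\|\big(\|Z''^{\rm T}Z''/n-I\|+\|\Omega_1-I\|\big).$$

Lemma A.4 and the Cauchy–Schwarz inequality give $\mathbb E\zeta^3\le C(p/n)^{3/2}$. Hence

$$\mathbb E\dot l^2\le\frac{8pn^3}{m^2}\,\mathbb E\{(1+\zeta)\zeta^2\}\le\frac{Cn^2p^2}{m^2}\le\frac{Cn^2J^2}{p^2}.$$

Integrating the derivative of the density in $\theta$ gives $\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le C\theta nJ/p$. Apply Lemma A.3 with $\theta=c\min\{1,p/(nJ)\}$. The larger of the two lower bounds has order $\epsilon$. ∎

### B.5. Proof of Theorem 4.4

Let $k=p\wedge Rn$, and choose $q\ne r$ to minimize $J_{rq}(k)$. Put

$$\theta=\min\big[\pi/4,\{16nJ_{rq}(k)\}^{-1/2}\big].$$

By Lemma A.3(b), rotation by $\theta$ changes the law of the first $k$ sites by at most $1/8$ in total variation. Also $V_r(k)\le R/J_{rq}(k)$. If $p\le Rn$, Lemma A.3(a) finishes the proof.

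Otherwise, arrange data from the base model in a $p\times Rn$ matrix, with one row per site. Its top $k\times k$ block $Y$ is almost surely invertible. Call the remaining block $Y'$. Take

$$L=\begin{pmatrix}I&0\\ \Gamma&\sigma I\end{pmatrix},$$

where $\sigma>0$ and $\Gamma$ is an independent standard Gaussian matrix. The observed blocks are $Y$ and $(\Gamma+\sigma Y'Y^{-1})Y$.

Given $(Y,Y')$, the law of $\Gamma+\sigma Y'Y^{-1}$ tends to that of $\Gamma$ in total variation as $\sigma\to0$. By dominated convergence, the data under either basis approach $(Y,\Gamma Y)$ in total variation. This pair is generated from $Y$ by a kernel that does not depend on the basis. Thus $\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le1/4$ for small $\sigma$, and Lemma A.3(a) applies. ∎

### B.6. Proof of Corollary 4.1

On a grid of $k=N^d$ sites, the discrete Fourier basis diagonalizes every $\Sigma_r$. The eigenvalues are $k\sigma_r(\omega)$, where

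$$\sigma_r(\omega)=\sum_{l\in\mathbb Z^d}f_r(\omega+Nl)\asymp(1+|\omega|)^{-2\nu_r-d},\qquad\omega\in\mathbb Z^d\cap(-N/2,N/2]^d.$$

Therefore $J_{rq}(k)=\sum_\omega(x_\omega+x_\omega^{-1}-2)$, with $x_\omega=\sigma_r(\omega)/\sigma_q(\omega)$.

If $\nu_r\ne\nu_q$, this sum has order $N^{d+2|\nu_r-\nu_q|}$ for large $N$. If $\nu_r=\nu_q$, the inequality $|\omega+Nl|\ge|\omega|$ gives

$$x_\omega=(b_r/b_q)\big[1+O\{(1+|\omega|)^{-2}\}\big].\tag{14}$$

The sum then has order $N^d$, because $b_r\ne b_q$.

By monotonicity in $k$, we have $J_{rq}(k)\asymp k^{1+2|\nu_r-\nu_q|/d}$ for all large $k$. In particular $J_*(k)\gtrsim k$ and $V_r(k)\asymp k^{-1-2\gamma_r/d}$. Now apply (5) and Theorem 4.4. ∎

In the infinite example of Section 5.1, (14) is uniform over components. Hence $\vartheta_q(N^d)\to b_q/\sum_ab_a$ uniformly in $q$. This verifies the gap condition for large grids.

### B.7. Proof of Theorem 5.1

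For a unit vector $u\in\mathbb R^k$, the variable $\|u^{\rm T}\bar\Sigma^{-1/2}\varepsilon_i\|^2$ is a weighted sum of independent $\chi_1^2$ variables, with weights summing to one. Apply Bernstein's inequality on a $1/4$-net of size at most $9^k$. When $k\le cg^2n$, this gives

$$\|\bar\Sigma^{1/2}W\bar\Sigma^{1/2}-I\|\le g/4$$

with probability at least $1-2e^{-cg^2n}$.

Condition on such a $W$. The mean of the weighted kernel has eigenfunctions $\psi_q$. Its eigenvalues $\operatorname{tr}(W\Sigma_q)/k$ lie within $g/4$ of $\vartheta_q(k)$. The $r$th one therefore keeps its rank and has a gap of at least $g/2$.

The mean squared Hilbert–Schmidt error of the kernel is at most

$$\frac C{nk^2}\sum_{a,b}\operatorname{var}(\xi_{ia}^{\rm T}W\xi_{ib})\le\frac C{nk^2}\operatorname{tr}\{(W\bar\Sigma)^2\}\le\frac C{nk}.$$

The eigenfunction error is at most $2\sqrt2$ times the operator error divided by the gap (Bosq, 2000, Lemma 4.3). Markov's inequality proves (a).

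For the upper bound in (b), take $k=p\wedge\lfloor cg^2n\rfloor$. For the lower bound, the class contains the orbit of $\Sigma_1^0=(1+g)I$ and $\Sigma_2^0=(1-g)I$, with $R=2$. On that orbit $J_{12}(k)=4g^2k/(1-g^2)$, and Theorem 4.4 applies. ∎

### B.8. Proof of Corollary 5.1

At most one difference has a nonzero mean, so two groups consist of centered replicates. With probability at least $1-2\delta$, both of their estimates lie within $x$ of the truth. The closest pair is then at distance at most $2x$, and it contains one of these two estimates. Both of its members lie within $3x$ of the truth. ∎

## Appendix C: Proofs for the lemmas

**Proof of Lemma A.1.** (a) Formula (9) shows that $J^\eta_{ab}$ increases as $\eta\downarrow0$. In finite dimensions, $\Delta_{jl}=(\alpha_j-\beta_l)\langle u_j,v_l\rangle$, so the limit is finite exactly when the two ranges agree. In that case the identity follows from the usual Gaussian divergence formula on the common range. Otherwise both sides are infinite.

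In general, let $J_{ab}^\eta(k)$ be computed from the first $k$ coordinates in an orthonormal basis of $\mathbb S$. It is twice the symmetrized divergence between the $k$-dimensional laws with $\eta I$ added to their covariances. It therefore increases with $k$. Its limit is $J_{ab}^\eta$, because the compressed covariances converge in Hilbert–Schmidt norm.

Exchanging the two suprema gives $J_{ab}=\sup_kJ_{ab}(k)$. Divergences are the increasing limits of those of the marginals, so the identity follows. Monotonicity under projection is the data-processing inequality. By Hájek (1958), two Gaussian laws are equivalent when their symmetrized divergence is finite, and singular otherwise.

(b) Each eigenvalue $x$ of $\Sigma_a\Sigma_b^{-1}$ contributes $x+x^{-1}-2\ge0$ to $J_{ab}$. Hence $x\le2+J_{ab}$. With $D_{ab}$ as in B.3,

$$D_{ac}=D_{ab}\Sigma_b^{1/2}\Sigma_c^{-1/2}+\Sigma_a^{-1/2}\Sigma_b^{1/2}D_{bc}.$$

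Thus $J_{ac}\le2J_{ab}(2+J_{bc})+2J_{bc}(2+J_{ab})$. ∎

**Proof of Lemma A.2.** Use the basis $M^e$ of symmetric matrices that consists of the $\psi_a\psi_a^{\rm T}$ and the $\psi_a\psi_b^{\rm T}+\psi_b\psi_a^{\rm T}$ with $a<b$. Write $J_e=J_{ab}$, which is zero on the diagonal. By Lemma A.1(b), the corresponding matrices $\Pi_e$ satisfy

$$\|\Pi_e\|^2\le2+J_e,\qquad\|\Pi_e\|_2^2\le2p+J_e,\qquad\|D(M^e)\|_2^2=2J_e.$$

For a fixed matrix $B$, we have $\mathbb E\{\operatorname{tr}(E_iB)\}^2\le2\|B\|_2^2/n_i$. Let $Y$ be independent of $E_i$ given $G$, and put $\bar Y=G^{-1}YG^{-1}$. Then

$$\langle Y,N_i(M^f)\rangle_G=\operatorname{tr}\{E_i(\Pi_f\bar Y^{\rm T}-\bar Y^{\rm T}\Pi_f^{\rm T})\}.$$

Its second moment is therefore at most $Cn^{-1}(2+J_f)\,\mathbb E\|Y\|_2^2$.

Apply this with $Y=D(M^e)$ and with $Y=N_j(M^e)$. In the second case, $\mathbb EE_j^2=(Rp+1)I/n_j$ gives $\mathbb E\|Y\|_2^2\le Cp(2p+J_e)/n$. Consequently the finitely many ratios

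$$\frac{\sqrt n\,|\langle D(M^e),N_i(M^f)\rangle_G|}{\{J_e(2+J_f)\}^{1/2}},\qquad\frac{n\,|\langle N_j(M^e),N_i(M^f)\rangle_G|}{\{p(2p+J_e)(2+J_f)\}^{1/2}}$$

have second moments at most $C$, with $0/0$ read as $0$. Let $\Theta$ be a sufficiently large multiple of their maximum. Expanding $M$ and $M'$ in the basis and applying the Cauchy–Schwarz inequality gives both bounds. ∎

**Proof of Lemma A.3.** (a) An orthonormal system cannot come within an angle less than $\theta/2$ of both versions of $\psi_r$. A single member cannot do so, by the triangle inequality. Two different members would make an angle below $2\theta\le\pi/2$.

Hence the probabilities of $\{e_r\ge\sin(\theta/2)\}$ under the two mixtures sum to at least $3/4$. One of them is at least $3/8$. Covariances outside $\mathcal A$ account for at most $1/8$ of it.

(b) The two covariance matrices have the same determinant. Computing the trace in the Gaussian divergence formula gives $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)=nJ_{rq}\sin^2\theta/2$. Pinsker's inequality finishes the proof. ∎
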